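# COMPOSITE QUANTILE ESTIMATION AT A SINGULARITY OF THE ERROR DENSITY

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how far a nonrandom weighted sum of quantile estimators can improve on the root-$n$ rate when the error density has a jump, a pole or a zero inside its support. The density is assumed to behave like $a_\pm|x|^{1/p-1}$ on the two sides of the origin, with $p>1/2$, and to be regular elsewhere. We call it exceptional if $p$ is an odd integer and $a_+=a_-$. Three results are proved. First, in a linear regression with bounded covariates and a nonexceptional density, explicit composites of finitely many regression quantiles are asymptotically normal at rates arbitrarily close to $n^{-p/2-1/4}$. Second, if the covariates also have a bounded density, no composite of nonextreme regression quantiles whose weights have a bounded absolute sum converges faster than $n^{-p/2-1/4}$. Third, in the location model, with unrestricted levels and weights, the least variance has exact order $n^{-p-1/2}(\log n)^{p-1/2}$ for nonexceptional densities and $n^{-p}$ for exceptional ones. For a jump, we also find the constant.

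*Key words and phrases:* Bahadur representation, best linear unbiased estimator, composite estimation, nonregular model, regression quantile.

## 1. Introduction

### 1.1. Motivation and existing results

Lin, Li, Wang and Zhu (2019) combine estimators indexed by a model-independent parameter by regressing them on the leading terms of their asymptotic representations. They call this asymptotically weighted least squares (AWLS). In some problems the leading terms cancel, and the composite converges as fast as the remainder. In others, only the limiting variance improves.

Their treatment of quantile regression is of the second kind. At fixed levels where the error density is smooth and positive, the direct composition

$$\tilde\beta=\sum_{k=1}^m w_k\hat\beta_{\tau_k},\qquad \sum_{k=1}^m w_k=1,\tag{1.1}$$

is root-$n$ consistent, while the Bahadur remainder has order $n^{-3/4}$. The choice of $m$ and of the levels is left to empirical rules.

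This raises a question. Can the leading Bahadur terms be made to cancel, and if so, how fast can (1.1) converge? At two close levels, these terms are nearly the same random vector, divided by the error density at the respective quantiles. If the density changes abruptly between the two quantiles, that vector can be eliminated. We are thus led to densities with an interior singularity.

Composition is well understood in regular models. Lloyd (1952) introduced the best linear unbiased estimator based on order statistics, and Chernoff, Gastwirth and Johns (1967) constructed efficient linear combinations. Regression versions appear in Koenker (1984), and Zou and Yuan (2008) combine the objective functions instead. The closest work we know is Zhao and Xiao (2014). They show that, in certain nonregular cases, the optimal root-$n$ limiting variance tends to zero as levels are added. Such an iterated limit does not identify a convergence rate.

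At a singularity, two other kinds of estimators have been studied. Write the density as $a_\pm|x|^{1/p-1}$ to first order.

- A single quantile placed at the singularity converges at the rate $n^{-p/2}$ (Smirnov (1952); Knight (1998)).
- Likelihood-based estimators of location attain $n^{-p}$ (Chernoff and Rubin (1956); Ibragimov and Has'minskii (1981, Chaps. V and VI)). See Chernozhukov and Hong (2004) for regression with a jump, and Polfeldt (1970) for the minimum variance when the singularity is an endpoint of the support.

Recently, Wang and Gao (2026) obtained instance-optimal adaptive location estimators from quantile mid-summaries. Their procedure is data-driven and lies outside the class (1.1). To our knowledge, the best rate within (1.1) at an interior singularity has not been determined, even in the location model.

### 1.2. The contributions of this paper

Throughout, the levels and weights are nonrandom, but may depend on $n$ and on the error density. Under the conditions of Section 2, we obtain the following.

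1. (*Acceleration*) For nonexceptional densities, an AWLS estimator with levels approaching the singularity is asymptotically normal at rates arbitrarily close to $n^{-p/2-1/4}$. Two quantiles suffice at a jump.

2. (*A limit halfway*) The exponent $p/2+1/4$ is the mean of the regular exponent $1/2$ and the likelihood exponent $p$. It cannot be improved in regression with continuous covariates, nonextreme levels and weights of bounded absolute sum. In the location model, it cannot be improved by any weights.

3. (*Exact variance*) We find the exact order of the variance of Lloyd's estimator, including its logarithmic factor, and the constant for a jump.

4. (*Exceptional densities*) If $a_+=a_-$ and $p=1,3,5,\ldots$, no weights improve on the order of a single quantile in the location model. The regular case $p=1$ is the first member of this sequence.

Section 2 gives the estimator and the theorems, and Section 3 gives examples. All proofs are in the Supplementary Material that follows.

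## 2. A Framework for Composition at a Singularity

### 2.1. Model and estimator

Let $Y_i=\beta^TX_i+e_i$, $i=1,\ldots,n$, where the errors are i.i.d. with density $f$ and distribution function $F$. With the check function $\rho_\tau(t)=t\{\tau-I(t<0)\}$, let $(\hat\alpha_\tau,\hat\beta_\tau)$ minimize $\sum_i\rho_\tau(Y_i-\alpha-b^TX_i)$. Since an intercept is fitted, we may place the singularity at zero. We use the following conditions.

**(C1)** For some $\gamma\in(-1,1)$ and $x_0>0$, we have $f(\pm x)=x^\gamma g_\pm(x)$ for $0<x\le x_0$, where $g_+$ and $g_-$ are positive and infinitely differentiable on $[0,x_0]$.

**(C2)** The density is positive and locally absolutely continuous on $\mathbb R\setminus\{0\}$, $\int_{|x|>x_0}f'^2/f<\infty$, and $Ee_1^2<\infty$.

**(C3)** The $X_i\in\mathbb R^d$ are i.i.d., bounded and independent of the errors, with a nonsingular covariance matrix $\Sigma$.

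Put

$$p=\frac1{1+\gamma},\qquad a_\pm=g_\pm(0),\qquad c_\pm=(pa_\pm)^{-p},\qquad \tau_0=F(0).$$

The density is *exceptional* if $p$ is an odd integer and $a_+=a_-$. The shifted quantile function $Q(s)=F^{-1}(\tau_0+s)$ and its derivative $q$ have the leading terms

$$Q_0(s)=\pm c_\pm|s|^p,\qquad q_0(s)=pc_\pm|s|^{p-1}\qquad(\pm s>0).$$

Thus $f$ is exceptional exactly when $Q_0$ is a polynomial.

Fix $m\ge2$ and distinct nonzero numbers $t_1,\ldots,t_m$. For a small $\delta=\delta_n>0$, take the levels $\tau_k=\tau_0+\delta t_k$. In the manner of AWLS, regress $\hat\beta_{\tau_k}$ on an intercept and the $m-1$ covariates $q_0(t_k)t_k^{-l}$, $l=0,\ldots,m-2$. Define

$$u_k=\prod_{l\ne k}\Big(\frac1{t_k}-\frac1{t_l}\Big)^{-1},\qquad D=\sum_{k=1}^m\frac{u_k}{q_0(t_k)}.$$

The $u_k$ are divided-difference coefficients, so

$$\sum_{k=1}^m u_kt_k^{-l}=0,\qquad l=0,\ldots,m-2.\tag{2.1}$$

When $D\ne0$, the fitted intercept is therefore (1.1) with

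$$w_k=\frac{u_k}{Dq_0(t_k)}.\tag{2.2}$$

Here $D$ is a divided difference of $v\mapsto1/q_0(1/v)$. This function agrees with a polynomial on $\mathbb R\setminus\{0\}$ only if $f$ is exceptional. For every other density and every $m$, the $t_k$ can be chosen so that $D\neq0$.

### 2.2. Properties

#### 2.2.1. Convergence rate

**Theorem 1.** *Assume* (C1), (C3) *and $D\ne0$. Let $\delta\to0$ and $n^{(m-1)/(2m-1)}\delta\to\infty$. Then the estimator with weights* (2.2) *satisfies*

$$\sqrt n\,\delta^{1/2-p}(\tilde\beta-\beta)\xrightarrow{\mathcal D}N(0,v\Sigma^{-1}),\qquad v=-\frac1{2D^2}\sum_{j,k}u_ju_k|t_j-t_k|>0.$$

*If $p=1$, it suffices that $\delta\to0$ and $\sqrt n\,\delta\to\infty$.*

As $m$ increases, these rates approach $n^{-p/2-1/4}$. The next theorem gives the matching bound.

**Theorem 2.** *Assume* (C1)–(C3)*, and suppose that $X_1$ has a bounded Lebesgue density. Fix $\varepsilon\in(0,1/2)$. There are $c>0$ and $n_0$ such that, for all $n\ge n_0$, all unit vectors $\lambda$, and all composites* (1.1) *with any number of levels in $[\varepsilon,1-\varepsilon]$,*

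$$P\Big\{|\lambda^T(\tilde\beta-\beta)|\ge cM^{1/2-p}n^{-p/2-1/4}\Big\}\ge\frac12,\qquad M=\sum_k|w_k|.$$

**Remark 1.** The weights (2.2) do not depend on $n$. Hence, for nonexceptional densities, the two theorems identify $p/2+1/4$ as the optimal exponent over composites with nonextreme levels and $M=n^{o(1)}$.

#### 2.2.2. Minimum variance

In the location model, we can remove all restrictions on the levels and weights. Let $e_{(1)}<\cdots<e_{(n)}$ be the ordered errors, with covariance matrix $\Omega$. The variance of Lloyd's estimator is

$$V_n=\min_{\sum w_j=1}\operatorname{Var}\Big(\sum_{j=1}^nw_je_{(j)}\Big)=(\mathbf 1^T\Omega^{-1}\mathbf 1)^{-1}.$$

**Theorem 3.** *Assume* (C1) *and* (C2).

(a) *If $f$ is not exceptional, then $V_n\asymp n^{-p-1/2}(\log n)^{p-1/2}$.*

(b) *If $f$ is exceptional, then $V_n\asymp n^{-p}$, and a single order statistic attains this order.*

(c) *If $\gamma=0$ and $a_+\ne a_-$, then*

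$$V_n\sim\frac{2\sqrt{\tau_0(1-\tau_0)}}{(a_+-a_-)^2}\,\frac{\sqrt{\log n}}{n^{3/2}}.$$

**Remark 2.** (a) *The logarithm.* The level at which the singularity appears in the sample differs from $\tau_0$ by a random amount of order $n^{-1/2}$. Fixed weights must cancel the leading term for all plausible values of this shift. Under squared error, moderate deviations of the shift also matter, and they produce the logarithm. At a jump, Theorem 1 shows that it is absent in distribution.

(b) *The exceptions.* If $Q_0$ is a polynomial, the leading coefficient of $z\mapsto\sum_kw_kQ_0(s_k+z)$ is proportional to $\sum_kw_k=1$. No choice of weights can then remove the effect of the shift.

### 2.3. Choices of $m$ and of the levels

With $m$ levels, Theorem 1 permits every exponent below

$$\frac p2+\frac14-\frac{2p-1}{4(2m-1)}.$$

The levels should lie at a distance slightly greater than $n^{-(m-1)/(2m-1)}$ from $\tau_0$. We do not claim that this exponent is optimal for a fixed $m$. At a jump, two levels already give the optimal exponent.

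The construction uses $\tau_0$, $p$ and $a_+/a_-$. Estimating these quantities is not considered here, and the lower bounds do not cover data-dependent weights.

## 3. Examples

### 3.1. A jump

Let $\gamma=0$, $a_+\ne a_-$, $m=2$ and $t_k=\pm1$. Then

$$\tilde\beta=\frac{a_+\hat\beta_{\tau_0+\delta}-a_-\hat\beta_{\tau_0-\delta}}{a_+-a_-},\qquad \sqrt{\frac n\delta}\,(\tilde\beta-\beta)\xrightarrow{\mathcal D}N\Big(0,\frac{2\Sigma^{-1}}{(a_+-a_-)^2}\Big),$$

whenever $n^{-1/2}\ll\delta\ll1$. The composite thus comes within an arbitrarily slowly growing factor of the order $n^{-3/4}$ of the Bahadur remainder.

In the location model, take $\delta=(1+\varepsilon)\{\tau_0(1-\tau_0)\log n/n\}^{1/2}$. The proof of Theorem 3(c) shows that the corresponding two order statistics have asymptotic efficiency $1/(1+\varepsilon)$ relative to the best combination of all $n$.

### 3.2. Poles and zeros

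For $f(x)\propto|x|^\gamma e^{-|x|}$, Theorem 3 gives the following orders.

| $\gamma$ | $p$ | Order of $V_n$ |
|---|---|---|
| $1/2$ | $2/3$ | $n^{-7/6}(\log n)^{1/6}$ |
| $0$ | $1$ | $n^{-1}$ |
| $-1/2$ | $2$ | $n^{-5/2}(\log n)^{3/2}$ |
| $-7/11$ | $11/4$ | $n^{-13/4}(\log n)^{9/4}$ |
| $-2/3$ | $3$ | $n^{-3}$ |
| $-3/4$ | $4$ | $n^{-9/2}(\log n)^{7/2}$ |

The exponent is neither continuous nor monotone in $\gamma$. The pole $|x|^{-2/3}$ is stronger than $|x|^{-7/11}$, yet its best composite converges more slowly.

### 3.3. Two samples

Consider a binary covariate with $n$ observations in each group. When $n\tau$ is not an integer, $\hat\beta_\tau$ is the difference of the two sample quantiles. The least mean squared error of (1.1) over such levels is therefore $2V_n$, and Theorem 3 applies to the slope in this design.

## Supplementary Material

Below, $c$ and $C$ are positive constants that do not depend on $n$. For small $x>0$,

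$$F(x)-\tau_0=x^{1/p}\int_0^1t^\gamma g_+(tx)\,dt.\tag{S.1}$$

Raising to the power $p$ and inverting shows that $Q(s)$ is a smooth function of $s^p$ for small $s\geq0$. The negative side is similar. Hence, with $R=Q-Q_0$, there is $s_0>0$ such that $[\tau_0-2s_0,\tau_0+2s_0]\subset(0,1)$ and

$$q(s)\asymp|s|^{p-1},\qquad |R^{(l)}(s)|\le C_l|s|^{2p-l}\qquad(0<|s|\le2s_0,\ l\ge0).\tag{S.2}$$

In Sections S1 and S2, equivariance lets us assume $\beta=0$ and $EX_1=0$. We write $z_i=(1,X_i^T)^T$, $z$ for a generic copy, and $\iota=Ez=(1,0,\ldots,0)^T$.

### S1. Proof of Theorem 1

Put $F_\delta(y)=\{F(\delta^py)-\tau_0\}/\delta$ and $F_0=Q_0^{-1}$. By (S.1), $F_\delta\to F_0$ locally uniformly. On compact sets away from zero, $F_\delta-F_0$ and each of its derivatives are $O(\delta^p)$. Define

$$\Psi_\delta(\theta)=E\{zF_\delta(z^T\theta)\},\qquad y_n=\frac1{n\delta}\sum_iz_i\{\tau_0-I(e_i\le0)\}.$$

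Then $y_n=O_p\{(\sqrt n\,\delta)^{-1}\}=o_p(1)$. Let $\nu_k(\theta)$ be $(n\delta)^{-1/2}$ times the centered sum of

$$z_i\{I(e_i\le\delta^pz_i^T\theta)-I(e_i\le0)-\delta t_k\}.$$

We have the identity

$$\frac1{n\delta}\sum_iz_i\{I(e_i\le\delta^pz_i^T\theta)-\tau_k\}=\Psi_\delta(\theta)-t_k\iota-y_n+\frac{\nu_k(\theta)}{\sqrt{n\delta}}.\tag{S.3}$$

Almost surely, at most $d+1$ residuals vanish. The left side is thus $O\{(n\delta)^{-1}\}$ at $\hat\theta_k=\delta^{-p}(\hat\alpha_{\tau_k},\hat\beta_{\tau_k}^T)^T$.

We use Theorem 2.11.22 of van der Vaart and Wellner (1996). It gives asymptotic equicontinuity for function classes that change with $n$, provided that they have uniformly bounded entropy integrals, envelopes with bounded second moments satisfying the Lindeberg condition, and asymptotically continuous $L_2$ increments. On compact sets of $\theta$, our classes are built from half-spaces and have the envelope $C\delta^{-1/2}\{I(|e|\le C\delta^p)+\delta\}$. The conditions hold because $n\delta\to\infty$ and $F_\delta$ converges to the continuous function $F_0$.

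Consequently, (S.3) converges in probability, uniformly on compact sets, to $\Psi_0(\theta)-t_k\iota$. This limit is strictly monotone and vanishes at $\theta_k=Q_0(t_k)\iota$. Convexity of the check loss gives $\hat\theta_k\to\theta_k$ in probability, and so $\nu_k(\hat\theta_k)=\nu_k(\theta_k)+o_p(1)$.

Let $\nu_k^X$ be the last $d$ coordinates of $\nu_k(\theta_k)$. By the Lindeberg theorem, these vectors are jointly asymptotically normal, with covariances

$$\tfrac12(|t_j|+|t_k|-|t_j-t_k|)\Sigma.\tag{S.4}$$

Near $\theta_k$, the values $z^T\theta$ stay away from zero, and $\Psi_0'(\theta_k)=E(zz^T)/q_0(t_k)$. Thus $\Psi_\delta$ has a smooth inverse on a fixed neighborhood of $t_k\iota$. Let $B_\delta$ be its last $d$ coordinates. Then $B_\delta-B_0=O(\delta^p)$ in $C^1$, and $B_\delta(t_k\iota)=B_0(t_k\iota)=0$. Inverting (S.3) yields

$$\delta^{-p}\hat\beta_{\tau_k}=B_0(t_k\iota+y_n)+O_p(\delta^p|y_n|)-\frac{q_0(t_k)\Sigma^{-1}\nu_k^X+o_p(1)}{\sqrt{n\delta}}.\tag{S.5}$$

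The second term is $o_p\{(n\delta)^{-1/2}\}$, because $p>1/2$.

It remains to cancel the first term. Let $B^*(y)$ be the last $d$ coordinates of the solution near $\iota$ of $E\{z(z^T\theta)^{1/p}\}=\iota+y$. This function is smooth, and $B^*(0)=0$. By homogeneity, for $t$ of either sign,

$$B_0(t\iota+y)=Q_0(t)B^*(y/t)=p^{-1}q_0(t)\,tB^*(y/t).$$

Taylor's formula and (2.1) give

$$\sum_kw_kB_0(t_k\iota+y_n)=\frac1{pD}\sum_ku_kt_kB^*(y_n/t_k)=O_p(|y_n|^m).$$

This is $o_p\{(n\delta)^{-1/2}\}$ under the assumption on $\delta$. If $p=1$, then $B^*$ is linear and the sum is exactly zero.

Therefore $\sqrt n\,\delta^{1/2-p}\tilde\beta=-D^{-1}\Sigma^{-1}\sum_ku_k\nu_k^X+o_p(1)$. The theorem follows from (S.4), which is a nonsingular Brownian covariance, and $\sum_ku_k=0$. ∎

### S2. Proof of Theorem 2

**Step 1: differentiability.** For almost every design, the regression quantile at a given level is unique for every response vector. Otherwise, the solution polytope would have an edge. Along that edge, $d$ residuals vanish, and the loss is constant. If $I_0$ indexes those residuals and $\omega$ is the normal to $\{z_i:i\in I_0\}$, then $\sum_{i\notin I_0}\sigma_iz_i^T\omega=0$ for some $\sigma_i\in\{\tau,\tau-1\}$. Each of these finitely many equations has probability zero.

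The solution is therefore continuous and piecewise linear in the errors, and hence Lipschitz. Almost everywhere it equals $Z_h^{-1}e_h$, where $h$ is a locally constant set of $d+1$ indices and $Z_h$ has the rows $z_i^T$, $i\in h$.

Let $0<\eta\le1$ and $r=(\eta/\sqrt n)^p$. Take a smooth function $0\le\zeta\le1$ that vanishes on $[-r,r]$, equals one outside $[-2r,2r]$, and satisfies $|\zeta'|\le C/r$. Define

$$\mathcal L=\sum_i\lambda^TX_i\,\zeta(e_i)\frac\partial{\partial e_i},\qquad H=-\sum_i\lambda^TX_i\frac{(\zeta f)'(e_i)}{f(e_i)}.$$

By (C1) and (C2),

$$EH^2\le Cnr^{\gamma-1}=C\eta^{1-2p}n^{p+1/2}.\tag{S.6}$$

With $\bar\lambda=(0,\lambda^T)^T$, we have $\mathcal L(\lambda^T\hat\beta_\tau)=\bar\lambda^TZ_h^{-1}\operatorname{diag}\{\zeta(e_i)\}_{i\in h}Z_h\bar\lambda$. Thus

$$|\mathcal L(\lambda^T\hat\beta_\tau)-1|\le CW_\tau,\qquad W_\tau=|\det Z_h|^{-1}\sum_{i\in h}I(|e_i|\le2r).$$

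**Step 2: the fit rarely passes through the singularity.** Let $G$ be the event that $\sum_i|z_i^T\omega|\ge c_0n$ for all unit vectors $\omega$. For small $c_0$, $P(G)\to1$. We claim that

$$E(W_\tau;G)\le C\eta\qquad\text{uniformly in }\tau\in[\varepsilon,1-\varepsilon].\tag{S.7}$$

If $h$ and $\theta=(\alpha,b^T)^T$ describe the solution and $G$ holds, then, for large $n$,

$$\Big|\sum_{i\notin h}z_i\{I(e_i\le z_i^T\theta)-\tau\}\Big|\le C,\qquad \sum_{i\notin h}|z_i^T\theta|\ge\frac{c_0n|\theta|}2.$$

For fixed $h$ and $\theta$, let $\pi(\theta)$ be the probability of these two inequalities. We sum over $h$ and substitute $e_h=Z_h\theta$, as in the finite-sample density formula of Koenker and Bassett (1978); see also Portnoy (2012). The Jacobian cancels the determinant in $W_\tau$, giving

$$E(W_\tau;G)\le n^{d+1}\int E\{f(z^T\theta);|z^T\theta|\le2r\}\,\{Ef(z^T\theta)\}^d\,\pi(\theta)\,d\theta.\tag{S.8}$$

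The integrand vanishes unless $|\alpha|\le2r+C|b|$. For each $b$, its first factor has $\alpha$-integral $P(|e_1|\le2r)\le C\eta/\sqrt n$.

Put $\mu(\theta)=E[z\{F(z^T\theta)-\tau\}]$. Then

$$\pi(\theta)\le Cn^{-(d+1)/2}\exp\{-cn|\mu(\theta)|^2\}.\tag{S.9}$$

If $|\mu|$ exceeds a small constant, this follows from Hoeffding's inequality. Otherwise, the bounded summands have covariance at least $cI$, since their second moment is at least $\varepsilon^2E(zz^T)$. Split the sum into two halves. One half must deviate from its mean by at least $cn|\mu|-C$, which has probability at most $Ce^{-cn|\mu|^2}$. Given that half, the other must fall in a ball of fixed radius. By the inequality of Esseen (1966), this probability is at most a constant times the integral of the modulus of its characteristic function over a small fixed ball. That modulus is at most $e^{-cn|t|^2}$, which proves (S.9).

Suppose first that $|b|\le1$. If $|b|\ge r$, then $|z^T\theta|\le C|b|$, and (C1) and (C2) imply

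$$|b|\,|\mu(\theta)|\ge\operatorname{Cov}\{b^TX_1,F(\alpha+b^TX_1)\}\ge c|b|^{1+1/p}.$$

If $|b|<r$, then $n|b|^{2/p}\le1$. In both cases, the exponential in (S.9) is at most $C\exp(-cn|b|^{2/p})$. The projections of $X_1$ have uniformly bounded densities, so $Ef(z^T\theta)\le C(|b|^\gamma+n^{-p\gamma/2})$. This region contributes to (S.8) at most

$$C\eta n^{d/2}\int(|b|^\gamma+n^{-p\gamma/2})^d\exp(-cn|b|^{2/p})\,db\le C\eta.$$

Here we substituted $b=n^{-p/2}b'$ and used $p(1+\gamma)=1$ and $\gamma>-1$.

Suppose next that $|b|>1$. The map $\mu$ is strictly monotone and vanishes at $F^{-1}(\tau)\iota$. By compactness in $\tau$, we get $|\mu(\theta)|\ge c$, and thus $\pi(\theta)\le Ce^{-cn}$. Also,

$$\{I(e\le y)-\tau\}y\ge\varepsilon|y|-|e|.$$

The inequalities defining $\pi$ therefore force $\sum_{i\notin h}|e_i|\ge cn|\theta|$, so $\pi(\theta)\le C/|b|$. Since $Ef(z^T\theta)\le C/|b|$, this region contributes at most

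$$C\eta n^{d+1}e^{-cn/2}\int_{|b|>1}|b|^{-d-1/2}\,db\le C\eta.$$

This proves (S.7).

**Step 3: conclusion.** Let $T=\lambda^T\tilde\beta$, and let $T_\sigma$ be $T$ clipped to $[-\sigma,\sigma]$. Integration by parts, conditionally on the design, gives

$$\sigma(EH^2)^{1/2}\ge E(T_\sigma H;G)=E\{I(|T|<\sigma)\mathcal LT;G\}\ge P(|T|<\sigma)-P(G^c)-CM\eta.$$

Take $\eta=c/M$ so that $CM\eta\le1/8$, and take $n$ so large that $P(G^c)\le1/8$. By (S.6), the left side is at most $1/4$ for $\sigma=c'M^{1/2-p}n^{-p/2-1/4}$. ∎

### S3. Upper bounds in Theorem 3

Write $e_{(j)}=Q(S_j)$, where $S_j=U_{(j)}-\tau_0$ and the $U_{(j)}$ are uniform order statistics. Put

$$s_j=\frac j{n+1}-\tau_0,\qquad \varrho(s)=|s|+n^{-1/2},\qquad \varrho_j=\varrho(s_j).$$

Beta moments give $\|S_j-s_j\|_r\le C_rn^{-1/2}$ and $\|S_j-S_i-(s_j-s_i)\|_r\le C_r|j-i|^{1/2}/n$. For $|s_j|\le3s_0/2$, the density of $S_j$ is exponentially small outside $[-2s_0,2s_0]$. Hence, by (S.2) and $Ee_1^2<\infty$,

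$$\|Q(S_j)\|_2\le C\varrho_j^p,\qquad \|R(S_j)-R(s_j)\|_2\le Cn^{-1/2}\varrho_j^{2p-1}.\tag{S.10}$$

The first bound, with $|s_j|\le1/n$, is the upper bound in part (b).

**Part (c).** Put $\delta_*=\{\tau_0(1-\tau_0)\log n/n\}^{1/2}$ and $\delta=(1+\varepsilon)\delta_*$. Choose $j_\pm$ with $s_{j_\pm}=\pm\delta+O(1/n)$. The event that $S_{j_+}<0$ or $S_{j_-}>0$ has probability at most $n^{-(1+\varepsilon)^2/2+o(1)}$, by Chernoff's bound. Outside this event,

$$a_+Q_0(S_{j_+})-a_-Q_0(S_{j_-})=S_{j_+}-S_{j_-}.$$

By Hölder's inequality with a large exponent, the difference between the two sides has second moment $o(n^{-3/2})$. The terms involving $R$ have variance $O(\delta^2/n)$, and $\operatorname{Var}(S_{j_+}-S_{j_-})\sim2\delta/n$. So $(a_+e_{(j_+)}-a_-e_{(j_-)})/(a_+-a_-)$ has variance asymptotic to $2\delta/\{n(a_+-a_-)^2\}$. Let $\varepsilon\downarrow0$.

**Part (a).** We first construct weights that cancel all small shifts at once. Fix an integer $N>2p+5$.

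**Lemma 1.** *If $f$ is not exceptional, there is a function $\omega$ with $|\omega(t)|\le C(1+|t|)^{-N}$ and $\int\omega=1$ such that $\int\omega(t)q_0(t+z)\,dt=0$ for $|z|\le1$.*

*Proof.* Choose a compactly supported $\psi$ that equals $q_0$ on $[-1,1]$, is smooth away from zero, and has vanishing moments of orders $0,\ldots,N$. This is done by cutting off $q_0$ and adding a smooth function supported in $(2,3)$. Away from the origin, the distributional Fourier transform of $q_0$ is

$$\hat q_0(\xi)=\Gamma(p+1)|\xi|^{-p}\big(c_+e^{-i\pi p\operatorname{sgn}(\xi)/2}+c_-e^{i\pi p\operatorname{sgn}(\xi)/2}\big).$$

It does not vanish, because $f$ is not exceptional.

Put $K=1-\hat\psi/\hat q_0$. The function $q_0-\psi$ is smooth and is a pure power near each of $\pm\infty$. Its transform, and hence $K=(\hat q_0-\hat\psi)/\hat q_0$, therefore decays rapidly at infinity with all derivatives. Since $\hat\psi$ is analytic and is $O(|\xi|^{N+1})$ at zero, we have $K\in C^N$, $K(0)=1$, and $K^{(l)}(0)=0$ for $1\le l\le N$.

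The inverse transform $\omega_1$ of $K$ is thus real and $O\{(1+|t|)^{-N}\}$. It has integral one and vanishing moments of orders $1,\ldots,N-2$. The function $\omega_1*q_0-(q_0-\psi)$ has its transform supported at zero, so it is a polynomial. The moment conditions and Taylor's formula show that $\omega_1*q_0-q_0\to0$ at infinity. The polynomial is therefore zero, and $\omega_1*q_0=0$ on $[-1,1]$. Take $\omega(t)=\omega_1(-t)$. ∎

Let $\delta=A(\log n/n)^{1/2}$, with $A$ large, and let $\omega_\delta(s)=\omega(s/\delta)/\delta$. Write $S(s)=S_{\lceil n(\tau_0+s)\rceil}$, $Z=S(0)$ and $\xi(s)=S(s)-Z-s$. Then $\|\xi(s)\|_r\le C_r\{(|s|+1/n)/n\}^{1/2}$. The statistic

$$L=\int_{-s_0}^{s_0}\omega_\delta(s)Q\{S(s)\}\,ds$$

is a combination of order statistics whose total weight tends to one. Decompose

$$Q\{S(s)\}=Q_0(s+Z)+\big[Q_0\{s+Z+\xi(s)\}-Q_0(s+Z)\big]+R\{S(s)\}.$$

We show that each term contributes $O(n^{-1/2}\delta^{p-1/2})$ to the standard deviation of $L$.

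For the first term, extending the integral to $\mathbb R$ changes it by $O(\delta^{N-1})$. By Lemma 1, the extended integral is constant on $\{|Z|\le\delta\}$. It is bounded on the complement, whose probability is below any prescribed power of $1/n$ when $A$ is large.

For the second term, suppose that $p\ge1$. The bracket is at most $C|\xi|(|s+Z|+|\xi|)^{p-1}$, and the inequalities of Minkowski and Hölder give the bound. If $p<1$, the bracket is at most $C|\xi||s+Z|^{p-1}$. The squared integral is then at most

$$C\int_{-s_0}^{s_0}|\omega_\delta|\xi^2\,ds\int|\omega_\delta(s)||s+Z|^{2p-2}\,ds.$$

The first integral has mean $O(\delta/n)$. The second is $O(\delta^{2p-2})$ for every $Z$, because $2p-2>-1$.

By (S.10), the third term contributes $O(n^{-1/2}\delta^{2p-1})$. Thus $V_n\le Cn^{-1}\delta^{2p-1}$, as required. ∎

### S4. Lower bounds in Theorem 3

For $b\in\mathbb R^n$, define the norm

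$$\|b\|_*=(b^T\Omega^{-1}b)^{1/2}=\sup_{w\neq0}\frac{|w^Tb|}{\operatorname{sd}(\sum_jw_je_{(j)})}.$$

Then $V_n=\|\mathbf 1\|_*^{-2}$. We bound $\|\mathbf 1\|_*$ by splitting $\mathbf 1$ into vectors of small norm.

Let $\Delta y_j=y_{j+1}-y_j$. Fix a smooth function $\chi$ that equals one on $[-s_0/2,s_0/2]$ and has compact support in $(-s_0,s_0)$. Put

$$\bar q_j=Eq(B_j-\tau_0),\qquad B_j\sim\mathrm{Beta}(j+1,n+2-j).$$

Part (i) below is the covariance inequality behind the Cramér–Rao bound. Part (ii) is an exact finite-sample bound with the same form as the classical approximations for linear estimators (Blom (1958)).

**Lemma 2.** (i) *If $b_j=\operatorname{Cov}(e_{(j)},H)$ for all $j$, then $\|b\|_*\le\operatorname{sd}(H)$.*

(ii) *For any $b$, put $y_j=b_j/\bar q_j$ and $y_0=y_{n+1}=0$. Then*

$$\|b\|_*^2\le(n+1)(n+2)\sum_{j=0}^n(\Delta y_j)^2.$$

(iii) *Let $v(s)=v_\pm\{1-\chi(s)\}$ for $\pm s\geq0$, with $|v_\pm|\le C$. If $b_j=Ev(S_j)$, then $\|b\|_*\le C\sqrt n$.*

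*Proof.* Part (i) is the Cauchy–Schwarz inequality.

For (ii), put $U_{(0)}=0$, $U_{(n+1)}=1$ and

$$H=(n+1)(n+2)\sum_{i=0}^n\Delta y_i\,(U_{(i+1)}-U_{(i)}).$$

Given $U_{(j)}$, the spacings on either side of it are exchangeable. Thus $E(H\mid U_{(j)})$ is linear in $U_{(j)}$, with slope $y_j/\operatorname{Var}(U_{(j)})$. Integration by parts against the beta density gives $\operatorname{Cov}(e_{(j)},U_{(j)})=\bar q_j\operatorname{Var}(U_{(j)})$. Hence $\operatorname{Cov}(e_{(j)},H)=b_j$. The Dirichlet covariances and $\sum_i\Delta y_i=0$ give $\operatorname{Var}H=(n+1)(n+2)\sum_i(\Delta y_i)^2$. Now apply (i).

For (iii), put $\tilde v(x)=v\{F(x)-\tau_0\}$, which vanishes near zero. Apply (i) to $H=-\sum_i(\tilde vf)'(e_i)/f(e_i)$, and integrate by parts. ∎

**Lemma 3.** *For $|s_j|\le s_0$, we have $\bar q_j\asymp\varrho_j^{p-1}$ and $|\Delta\bar q_j|\le Cn^{-1}\varrho_j^{p-2}$. For all other $j$, $\bar q_j\ge c$.*

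*Proof.* Let $\phi_j$ be the density of $B_j-\tau_0$, where $|s_j|\le s_0$. Values $|s|>2s_0$ contribute exponentially small amounts, since $\int F(1-F)<\infty$. For $|s|\le2s_0$, we have $\phi_{j+1}/\phi_j=1+O(|s-s_j|+1/n)$, and

$$\phi_j(s)\le C\sqrt n\,e^{-cn(s-s_j)^2},\qquad |\phi_{j+1}(s)-\phi_j(s)|\le Ce^{-cn(s-s_j)^2}.\tag{S.11}$$

Moreover, $|B_j-\tau_0|\asymp\varrho_j$ with probability at least $c$. With (S.2), this proves $\bar q_j\asymp\varrho_j^{p-1}$.

If $|s_j|\le n^{-1/2}$, (S.11) gives $|\Delta\bar q_j|\le Cn^{-p/2}$ directly. Otherwise, integrate $q(s)-q(s_j)$ against $\phi_{j+1}-\phi_j$. The range $|s-s_j|\le|s_j|/2$ contributes $O(n^{-1}|s_j|^{p-2})$. The rest contributes $O(n^{-1/2}|s_j|^{p-1}e^{-cns_j^2})$, which is of no larger order.

Finally, (C2) implies that $f$ is bounded outside each neighborhood of zero. Hence $q\ge c$ for $|s|\ge s_0/2$, which gives the last claim. ∎

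For $y_j=b_j/\bar q_j$ and $|s_j|\le s_0$, Lemma 3 yields

$$|\Delta y_j|\le C\varrho_j^{1-p}\Big(|\Delta b_j|+\frac{|b_j|}{n\varrho_j}\Big).\tag{S.12}$$

**Parts (a) and (b).** Let $k=\lceil p\rceil$. Choose a smooth function $\mu$, compactly supported in $(1,2)$, that is orthogonal to $1,t^{p-1},\ldots,t^{p-k}$ and satisfies $\int c_+t^p\mu(t)\,dt=1$. This is possible because $t^p$ is not in the span of the other functions.

For small $t$, the map $s\mapsto s+t\chi(s)$ is increasing. Apply it to each $U_i-\tau_0$, and let $H_t$ be the likelihood ratio of the transformed sample to the original one. The one-observation ratio is $1+O(t)$ and has mean one, so $EH_t^2\le e^{Cnt^2}$.

The variable $H=\delta^{-p}\int H_{\delta t}\mu(t)\,dt$ has mean zero, and $\operatorname{Cov}(e_{(j)},H)=EJ(S_j)$, where

$$J(s)=\delta^{-p}\int Q\{s+\delta t\chi(s)\}\mu(t)\,dt.$$

Put $G=\chi-J$, which vanishes outside the support of $\chi$, and let $\bar G_j=EG(S_j)$. Since $1=(1-\chi)+J+G$, Lemma 2 gives

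$$\|\mathbf 1\|_*\le C\sqrt n+C\delta^{-p}e^{Cn\delta^2}+\|\bar G\|_*.\tag{S.13}$$

Suppose that

$$|G(s)|+\varrho(s)|G'(s)|\le C\psi\{\varrho(s)\},\tag{S.14}$$

where $\psi(x')\le C(x/x'+x'/x)^C\psi(x)$. We have $\Delta\bar G_j=(n+1)^{-1}EG'(B_j'-\tau_0)$, with $B_j'\sim\mathrm{Beta}(j+1,n+1-j)$. Also, $\varrho(s)/\varrho_j$ and its reciprocal are at most $1+\sqrt n|s-s_j|$. The beta moment bounds therefore give

$$|\bar G_j|+n\varrho_j|\Delta\bar G_j|\le C\psi(\varrho_j).$$

For $|s_j|>s_0$, $\bar G_j$ is exponentially small relative to $\sup|G|$. Lemma 2(ii) and (S.12) now imply

$$\|\bar G\|_*^2\le Cn\int_{n^{-1/2}}^1\psi(x)^2x^{-2p}\,dx.\tag{S.15}$$

For part (a), take $\delta=(c_1\log n/n)^{1/2}$, with $c_1$ so small that the exponential in (S.13) is at most $n^{1/8}$. We check (S.14) with

$$\psi(x)=\begin{cases}(x/\delta)^k,&x\le\delta,\\1+(x/\delta)^{p-1},&x>\delta.\end{cases}$$

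- For $|s|\le\delta/2$, the $Q_0$ part of $J$ is $\int c_+(s/\delta+t)^p\mu(t)\,dt$. This is a smooth function of $s/\delta$ that differs from one by a term vanishing to order $k$ at zero. The $R$ part is $O(\delta^p)$, with derivative $O(\delta^{p-1})$. It is negligible, because $\delta^p=o\{(\sqrt n\,\delta)^{-k}\}$.
- For $\delta/2\le|s|\le4\delta$, we have $|J|+\delta|J'|\le C$, by moving the derivative onto $\mu$.
- For $|s|\ge4\delta$, (S.2) and $\int\mu=0$ give $|J|+|sJ'|\le C(|s|/\delta)^{p-1}$.

Since $1/2<p\le k$, the integral in (S.15) is $O(\delta^{1-2p})$. Thus $\|\mathbf 1\|_*^2\le Cn\delta^{1-2p}$, which is the lower bound in (a).

For part (b), take $\delta=n^{-1/2}$. Now $Q_0(s)=c_+s^p$, and $\mu$ annihilates all polynomials of degree below $p$. On $[-s_0/2,s_0/2]$, the $Q_0$ part of $J$ is identically one. By (S.2), $R$ has $p$ continuous derivatives, with $R^{(p)}$ Lipschitz. Taylor's formula bounds the $R$ part by $C\varrho^p$ and its derivative by $C\varrho^{p-1}$. For $|s|\geq s_0/2$, the same moment conditions show that $J$ and $J'$ are bounded.

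Hence (S.14) holds with $\psi(x)=x^p$. Equations (S.13) and (S.15) give $\|\mathbf 1\|_*\le Cn^{p/2}$, which proves (b).

**Part (c).** Here $p=1$. Fix $\varepsilon\in(0,1/2)$, and let $\delta=(1-\varepsilon)\delta_*$. To reach the exact constant, we replace the likelihood ratios by functions of $K=\#\{i:e_i<0\}$ and of two score statistics. Put

$$H^\pm=-\sum_i\frac{f'(e_i)}{f(e_i)}I(\pm e_i>0),\qquad \kappa_k^+=\frac{(n-k)a_+}{1-\tau_0},\qquad \kappa_k^-=\frac{ka_-}{\tau_0}.$$

Then $E(H^\pm\mid K=k)=\pm\kappa_k^\pm$, and the conditional variances are $O(n)$.

Let $A_{jk}$ be the mean of the $j$th order statistic when $k$ observations are conditioned to be negative, one is set to zero, and the rest are conditioned to be positive. Integration by parts on each half-line gives

$$I(j>k)=E(e_{(j)}H^+\mid K=k)-\kappa_k^+A_{jk},$$

$$I(j\le k+1)=E(e_{(j)}H^-\mid K=k+1)+\kappa_{k+1}^-A_{jk}.$$

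Eliminate $A_{jk}$. For numbers $\mu_k$ supported on $|s_k|\le\delta+O(1/n)$, it follows that

$$b_j:=\sum_k\mu_k\Big\{\frac{I(j>k)}{\kappa_k^+}+\frac{I(j\le k+1)}{\kappa_{k+1}^-}\Big\}=\operatorname{Cov}(e_{(j)},H).$$

Here, with $\pi_k=P(K=k)$, $H$ is the mean-zero variable

$$H=\frac1{\pi_K}\Big\{\mu_K-\mu_{K-1}+\mu_K\frac{H^+-\kappa_K^+}{\kappa_K^+}+\mu_{K-1}\frac{H^-+\kappa_K^-}{\kappa_K^-}\Big\}.$$

On this window, Stirling's formula gives $\pi_k\ge n^{-1/2-(1-\varepsilon)^2/2+o(1)}$. If $|\mu_k|\le C\sqrt n$ and $|\Delta\mu_k|\le C$, then

$$\|b\|_*^2\le EH^2\le n^{1+(1-\varepsilon)^2/2+o(1)}=o(n/\delta).\tag{S.16}$$

We now choose $\mu_k$. Take a smooth function $\Lambda$ that equals $a_-$ on $(-\infty,-1+\varepsilon]$ and $a_+$ on $[1-\varepsilon,\infty)$, with

$$\int\Lambda'^2\le\frac{(1+2\varepsilon)(a_+-a_-)^2}2.$$

Put $\ell_j=\Lambda(s_j/\delta)$ and

$$\bar q_j^0=Eq_0(B_j-\tau_0)=\frac1{a_+}+\Big(\frac1{a_-}-\frac1{a_+}\Big)P\{\mathrm{Bin}(n+2,\tau_0)>j\}.$$

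Let $r_j=1-\bar q_j^0\ell_j$ and $r_j^*=\chi_1(s_j/\delta)r_j$. Here $\chi_1$ is smooth, is supported in $(-1,1)$, and equals one on $[-1+\varepsilon,1-\varepsilon]$. The binomial formula shows that $r^*$ has first differences $O(n^{-1/2})$ and second differences $O(1/n)$. Thus (S.16) applies to

$$\mu_k=\frac{n\,\Delta r_k^*}{1/a_+-1/a_-}.$$

On the window, $\kappa_j^\pm=na_\pm\{1+O(\delta)\}$, and so

$$\Delta b_j=\frac{\mu_j}{\kappa_j^+}-\frac{\mu_{j-1}}{\kappa_j^-}=\Delta r_j^*+O\Big(\frac{\sqrt{\log n}}n\Big).$$

Outside the window, both differences vanish. Also, $b_1=O(\sqrt n\,\delta^2)$, because $\sum_k\mu_k=0$. The sequence $r-r^*$ involves only binomial tails beyond $(1-\varepsilon)\delta$. Its supremum and total variation are $O(n^{-c})$, and its differences are $O(n^{-1/2})$. Consequently,

$$1-b_j=\bar q_j^0\ell_j+\epsilon_j,\qquad \max_j|\epsilon_j|\le Cn^{-c},\qquad n\sum_{j=1}^{n-1}(\Delta\epsilon_j)^2\le Cn^{1/2-c}.\tag{S.17}$$

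Let $\bar v_j=Ev(S_j)$ be as in Lemma 2(iii), with $v_-=1-b_1$ and $v_+=1-b_n$. We apply Lemma 2(ii) to $y_j=(1-b_j-\bar v_j)/\bar q_j$.

For $|s_j|>s_0$, $y_j$ is exponentially small. For $s_0/4\le|s_j|\le s_0$, $\Delta y_j=O(1/n)$. For $|s_j|\le s_0/4$, $\bar v_j$ is exponentially small, and

$$y_j-\ell_j=\frac{\epsilon_j-\ell_j(\bar q_j-\bar q_j^0)-\bar v_j}{\bar q_j}.$$

Since $R'$ is Lipschitz near zero and vanishes there, (S.11) gives $\bar q_j-\bar q_j^0=O(\varrho_j)$, with differences $O(1/n)$. Moreover, $\varrho_j\Delta\ell_j=O(1/n)$. By (S.12) and (S.17), the sum of $n\{\Delta(y-\ell)_j\}^2$ over this last range is $O(n^{1/2-c})=o(1/\delta)$.

Finally, $(n+1)\sum_j(\Delta\ell_j)^2\le\delta^{-1}\int\Lambda'^2$. Combining Lemma 2 with (S.16), we obtain

$$\|\mathbf 1\|_*^2\le\{1+2\varepsilon+o(1)\}\frac{n(a_+-a_-)^2}{2(1-\varepsilon)\delta_*}.$$

Letting $\varepsilon\downarrow0$ completes the proof. ∎
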